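# How Much Must Contention Cost Under a Stochastic Scheduler?

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard lock-free way to update a shared object is to read its state and try to replace it by compare-and-swap. When $n$ processes do this under a uniformly random schedule, each operation costs $\Theta(\sqrt n)$ steps. Alistarh, Censor-Hillel and Shavit asked whether other algorithms can avoid this factor.

We determine how much of it can be avoided in their setting, where all $n$ processes stay active and the cost is the number of shared-memory steps. Fetch-and-add, swap and queues have wait-free implementations, from registers of $O(1)$ words, that take *constant* expected steps per operation. This holds even if an adversary chooses all but a constant fraction of the steps, the rest being random. For arbitrary objects with one-word states, operations and responses, we give a wait-free universal construction from such registers that takes $O(n^{1/4}\log^2 n)$ expected steps under the uniform scheduler.

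The exponent $1/4$ is optimal. With $b$-word registers, every construction that treats the object as a black box needs $\Omega(n^{1/4}/\sqrt b)$ steps per operation. This bound applies to executions of at least $n^2$ steps, provided that their length and the number of black-box calls are at most a small exponential in the word size. Constant cost therefore requires registers of $\Omega(\sqrt n)$ words, and we show that $O(\sqrt n)$ words suffice.

## 1 Introduction

The complexity of a concurrent object is usually measured against an adversarial scheduler. In that setting, even a counter or a queue requires $\Omega(\log n)$ steps per operation from conditional primitives such as load-linked/store-conditional, whatever the size of the registers [15]. The simple lock-free algorithms used in practice do much worse: an operation may retry forever.

Alistarh, Censor-Hillel and Shavit [2] proposed to study a *stochastic* scheduler instead, which picks each process with probability at least $\theta$ in every step. They showed that bounded lock-free algorithms then become wait-free with probability 1. They also quantified the cost. Under the uniform scheduler, the loop that reads a register and then applies compare-and-swap (CAS) to it completes one operation every $\Theta(\sqrt n)$ steps. Their paper ends by asking whether some algorithm avoids this contention factor.

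Behind this question lies a more basic one. The stochastic model has mostly been used to analyze given algorithms. What is the complexity of the *objects* in this model?

**Contribution.** We answer this question for counters and queues, and, up to a polylogarithmic factor, for black-box universal constructions. Call an object *small* if its states, operations and responses each fit in one word. These are the objects that the read–CAS loop implements directly. The table gives expected steps per operation under the uniform scheduler, with all $n$ processes active.

| Objects | Register size | Earlier bound | This paper |
|---|---|---|---|
| Fetch-and-add, swap | $O(1)$ words | $O(\log n)$ [9] | $O(1)$ |
| Queue | $O(1)$ words | polylogarithmic [19] | $O(1)$ |
| All small objects | $O(1)$ words | $O(\sqrt n)$ [2] | $O(n^{1/4}\log^2 n)$ and $\Omega(n^{1/4})$ |
| All small objects | large | $O(\log n)$, with $O(n)$ words [1, 15] | $O(1)$, for which $\Theta(\sqrt n)$ words are necessary and sufficient |

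The algorithms are deterministic, and they are linearizable and wait-free in every execution. The lower bounds apply to black-box constructions, including randomized and blocking ones, within the limits on execution length and black-box calls stated in Theorem 4.

The first two rows extend to *every* stochastic scheduler: an operation finishes within $O(1/\theta)$ expected system steps. This is optimal, since a process may wait $1/\theta$ steps just to be scheduled. If register size is unrestricted, as in [2], this bound holds for every deterministic object.

The algorithms exploit the birthday effect that causes the $\sqrt n$ factor. Among many randomly scheduled processes, some process is always about to take several steps in quick succession. A large team can therefore run a shared sequential program polynomially faster than any one member could. We place such teams at the nodes of a combining tree, with sizes that grow geometrically, so that the total delay is a convergent series.

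The exponent $1/4$ arises when operations cannot be combined. Let one unit of time be $n$ steps, and suppose that operations take time $T$. With small registers, a process can learn only $O(T)$ operations while they are pending. The state of the object can pass from one process to another only $O(\sqrt n)$ times per unit of time. The throughput $n/T$ is thus $O(T\sqrt n)$, which gives $T=\Omega(n^{1/4})$. To match this bound, each hand-over must consist of just a read and a CAS, leaving no step in which to check whether the operations were already applied. Our construction applies them speculatively, and fast teams check afterwards.

**Related work.** Alistarh, Sauerwald and Vojnović [3] extended the analysis of the read–CAS loop to non-uniform distributions. Aspnes [4] solved consensus in logarithmic time under a different random scheduler. Bender et al. [7] obtain logarithmic latency for registers and CAS, and polylogarithmic latency for fetch-and-increment, in a stochastic model where concurrent writes to a location are queued. Like [2], we do not charge for such queueing, so the results are incomparable.

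Against an adversary, the tree of Afek, Dauber and Touitou [1] gives a logarithmic universal construction with large registers, as observed by Jayanti [15]. Ellen and Woelfel [9] and Naderibeni and Ruppert [19] obtain the small-register bounds in the table. Fatourou and Kallimanis [10] achieve constant step complexity by assuming a very wide fetch-and-add primitive.

We use several known ideas: announcing and helping [13], combining trees [11, 20], combinable operations [17], a combiner that scans for requests [12], cooperative execution of a program [5, 6], and a slow path that ensures wait-freedom [16]. Chains of random-oracle calls have been used to prove sequentiality in cryptography [18] and in massively parallel computation [8]. To our knowledge, the use of cooperative execution to gain speed from a stochastic scheduler, and the resulting bounds, are new.

**Roadmap.** Section 2 gives the model, and Section 3 shows how teams accelerate a program. Section 4 obtains constant latency by combining. Section 5 describes the small-register construction. Section 6 analyzes it and treats $\sqrt n$-word registers. Section 7 proves the lower bound.

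## 2 System Model

### 2.1 Preliminaries

**Processes and objects.** There are $n\ge2$ processes, which share registers supporting read, write and CAS. A *step* consists of local computation followed by one shared-memory access. Invocations and returns occur during the local computation, with at most one invocation per step. Local variables persist between operations.

An object is given by an initial state and a function $\delta$, which maps a state and an operation to a new state and a response. We write $x\cdot\alpha$ for the state reached from $x$ by a sequence $\alpha$ of operations. An implementation is *linearizable* [14] if each operation appears to take effect at one moment between its invocation and its return. It is *wait-free* if no process takes infinitely many steps within one operation. We prove both properties for all executions, including those with crashes.

**Words and cells.** A word has $w$ bits. Identifiers and counters are assumed to fit in $O(1)$ words, as they do in executions of at most $2^w$ steps when $n\le 2^w$. A *cell* is an initially empty register that is modified only by a CAS from the empty value. Thus the first attempt to *fill* a cell fixes its contents.

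### 2.2 Stochastic Schedulers

A scheduler has *threshold* $\theta>0$ if, given any history, it picks each process next with probability at least $\theta$ [2]. It may otherwise depend on the history in any way. The *uniform* scheduler is the case $\theta=1/n$. In all latency bounds, no process crashes, and each process invokes a new operation as soon as its previous one returns.

**Continuous time.** For the analysis, we place the steps at the points of a Poisson process of rate $1/\theta$. The scheduler's choice can be generated as follows. For each process $p$, with probability $\theta$ and independently of the past, the step is *marked* for $p$ and given to $p$. With the remaining probability $1-n\theta$, it is assigned according to the residual distribution.

The marked steps of the processes then form independent Poisson processes of rate 1. Under the uniform scheduler, every step is marked. By optional stopping, the expected number of steps up to a stopping time $\rho$ is $E[\rho]/\theta$.

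### 2.3 Complexity Measures

An implementation has *individual latency* at most $\Lambda$ if, from every reachable configuration and for every process $p$, the expected number of system steps until $p$ next returns is at most $\Lambda$. By optional stopping, the first $M$ steps then complete at least $n(M/\Lambda-1)$ operations in expectation. Hence the *system latency*, the long-run number of steps per completed operation, is at most $\Lambda/n$.

In particular, if operations take expected time $O(T)$ under the uniform scheduler, then the individual latency is $O(nT)$ and the system latency is $O(T)$.

## 3 From Slow Processes to Fast Ones

A *virtual process* is a deterministic automaton whose whole state is stored in a register $V$. The state includes a counter, so it never repeats. Each state specifies one *action*, which is a read or a one-time CAS. We call $\mathrm{CAS}(Y,y,y')$, with $y'\ne y$, *one-time* if $Y$ has already held $y$ and never returns to a value it has left. Its outcome is ignored. Filling a cell is an example.

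Any real process can run the automaton by the following three steps.

```
advance(V):
    s ← read(V)
    r ← perform the action specified by s
    CAS(V, s, next(s, r))
```

A successful CAS on $V$ is a *move*.

**Lemma 1.** *The action of each move takes effect exactly once, between the previous move and this one. Every interval that contains a complete call to* advance$(V)$ *contains a move.*

*Proof.* A read action takes effect when it is performed by the process whose CAS on $V$ succeeds. A one-time CAS takes effect when it is first performed by any process. From then on $Y\ne y$, so repetitions change nothing. In both cases the effect occurs while $V$ holds $s$. For the second claim, a call's final CAS either succeeds, or fails because $V$ has changed since the call read it. ∎

In our algorithms, every process repeats a *cycle* with a fixed number of steps, using dummy reads where it has nothing to do. It keeps its place in the cycle from one operation to the next.

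**Lemma 2 (Acceleration).** *Suppose that each of $h$ processes repeats a seven-step cycle that contains* advance$(V)$ *as three consecutive steps. Under any stochastic scheduler, from any configuration, the expected time until the next move of $V$ is $O(h^{-1/9})$.*

*Proof.* Any nine consecutive steps of such a process contain a complete call. In an interval of length $t=h^{-1/9}\le1$, each process has nine marked steps with probability $e^{-t}t^9/9!\ge 1/(e\,9!\,h)$, independently of the others and of the past. So each such interval contains a move with conditional probability at least an absolute constant. ∎

## 4 Constant Latency by Combining

An object has *width* $b$ if its states and operations fit in $b$ words, and each sequence $\alpha$ of at most $n$ operations has a $b$-word *summary*. We require that $x\cdot\alpha$ can be computed from $x$ and the summary, and that a summary of a concatenation can be computed from summaries of its parts.

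Fetch-and-add and swap have width $O(1)$: the summary is the sum of the arguments, or the last argument. For any object, a sequence can serve as its own summary.

**Theorem 1.** *Every object of width $b$ has a deterministic, linearizable, wait-free implementation from $O(n)$ registers of $O(b)$ words, whose individual latency is $O(1/\theta)$ under every scheduler with threshold $\theta$. The algorithm does not depend on $\theta$. If $\theta=\Omega(1/n)$, its system latency is $O(1)$.*

### 4.1 The Algorithm

Take a tree with fan-in at most $F=2^{11}$, height $d=\lceil\log_F n\rceil$, and $\lceil n/F^i\rceil$ nodes at height $i$. Each process owns a leaf register. Each internal node is a virtual process, called a *combiner*.

A combiner at height $i$ gets a *team* of $2^{10(i-1)}$ processes. The teams can be chosen disjoint. This is clear for $d=1$. For $d\ge2$, since $F^{d-1}<n$, their total size is at most
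$$\sum_{i=1}^d\left(\frac n{F^i}+1\right)2^{10(i-1)}\le \frac n{1024}+\frac{1024}{1023}\cdot\frac{F^{d-1}}2<n .$$

Every non-root node publishes, in its register, its latest *request*: a sequence number and a summary. Every combiner publishes its latest *reply* to each child: a sequence number and an object state. The root also stores the current state of the object. A combiner repeats the following *pass*.

1. Read the children in order, and collect the requests that it has not yet answered. If there are none, end the pass. Otherwise, let them represent the sequences $\alpha_1,\dots,\alpha_k$.
2. Obtain a state $x$. The root uses its stored state, and replaces it by $x\cdot\alpha_1\cdots\alpha_k$. Any other combiner publishes a request for $\alpha_1\cdots\alpha_k$, and reads its parent until the reply $x$ appears.
3. In the move that obtains $x$, publish the reply $x\cdot\alpha_1\cdots\alpha_{j-1}$ to the $j$th request, for every $j$.

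To perform an operation, a process writes a request to its leaf, reads the parent until the reply appears, and computes its response from that state. Its cycle consists of one step of this client code, one call to advance for its team's combiner (if any), and one call to advance for a combiner chosen in round-robin order. The cycle has seven steps.

### 4.2 Analysis

*Proof of Theorem 1.* **Linearizability.** A combiner answers all the requests it collects before it reads its children again. So no request is collected twice. A reply stays in place until the child has read it and issued a new request.

Linearize the operations of each root pass at the move that changes the stored state, in the order $\alpha_1\cdots\alpha_k$. All of them are pending at that moment. By induction down the tree, the reply to each request is the state immediately preceding its sequence in this order. Hence all responses are correct.

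**Wait-freedom.** If some process takes infinitely many steps, its round-robin calls make every combiner move infinitely often. A request is answered by the end of the first pass of the parent that starts after the request is published. By induction down the tree, every pass ends, and every request is answered.

**Latency.** Let $D_i$ be the supremum, over configurations, of the expected time for a combiner at height $i$ to finish its current pass, and let $D_{d+1}=0$. The combiner needs at most $F$ moves to publish its request. Its parent then needs to finish at most two passes. Once the reply is published, the combiner needs at most two more moves.

By Lemma 2, each of its moves takes expected time at most $\tau_i=O(2^{-10(i-1)/9})$. Therefore
$$D_i\le(F+2)\tau_i+2D_{i+1},\qquad\text{so}\qquad D_1\le(F+2)\sum_{i\ge1}2^{i-1}\tau_i=O\Big(\sum_{i\ge1}2^{-(i-1)/9}\Big)=O(1).$$
An operation needs $O(1)$ steps by its own process and at most two passes at height 1. It thus takes expected time $O(1)$, which is $O(1/\theta)$ expected steps. ∎

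### 4.3 Application: A Queue

**Corollary 1.** *A FIFO queue of one-word items has a deterministic, linearizable, wait-free implementation from registers of $O(1)$ words, with individual latency $O(1/\theta)$ under every scheduler with threshold $\theta$.*

*Proof.* Consider an auxiliary object with states $(u,v)$, where $u\le v$, which count successful dequeues and enqueues. An enqueue increments $v$, and a dequeue replaces $u$ by $\min(u+1,v)$. Both return the old state. Both are maps of the form
$$(u,v)\mapsto(\min(u+i,\,v+j),\;v+k).$$
The map with parameters $(i,j,k)$, followed by the one with $(i',j',k')$, has parameters $(i+i',\ \min(j+i',k+j'),\ k+k')$. So this object has width $O(1)$, and we implement it by Theorem 1. Each queue operation is linearized with its auxiliary operation.

An enqueue that receives $(u,v)$ writes its item to $A[v+1]$, in an unbounded array $A$, and returns. A dequeue that receives $(u,v)$ returns "empty" if $u=v$. Otherwise it waits for $A[u+1]$. The matching enqueue has already been invoked, so this wait takes expected time $O(1)$. Processes keep running their cycles throughout.

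For wait-freedom, an enqueue also includes its item in its leaf request. A waiting dequeue alternates between reading $A[u+1]$ and scanning the leaves and their parents for an enqueue request whose reply assigns it index $u+1$. If the enqueuer never writes to $A$, then its request stays in its leaf, and its reply eventually appears and stays. The scan then finds the item. ∎

## 5 A Universal Construction with Small Registers

For a general object, a sequence of operations may have no short summary. We prove the following.

**Theorem 2.** *Every small object has a deterministic, linearizable, wait-free implementation from an unbounded array of $O(1)$-word registers, with individual latency $O(n^{5/4}\log^2 n)$ and system latency $O(n^{1/4}\log^2 n)$ under the uniform scheduler. The implementation uses $\delta$ only by evaluating it, $O(n)$ times per step at most.*

We assume that $n$ is large, since Theorem 1 covers bounded $n$. Set
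$$g=\lceil n^{1/4}\rceil,\qquad L=\lceil n^{1/4}/\ln n\rceil,\qquad \lambda=1+\lceil40\ln n\rceil .$$
Partition the processes into *groups* of between $g$ and $2g$ members. Each group collects its operations into batches. The system proceeds in *phases*. In each phase, the processes build a speculative chain of $L$ batches, and $L$ virtual processes then decide whether to commit it.

### 5.1 Forming Batches

To perform its $s$th operation $a$, process $p$ writes $(s,a)$ to $\mathit{Ann}[p]$, and reads the cell $\mathit{Resp}[p,s]$ until it is filled. Initially $\mathit{Ann}[p]$ has sequence number 0, and $\mathit{Resp}[p,0]$ is filled.

Each group $G$ has a counter $\mathit{Cur}[G]$, initially 1. Its members repeat the following *batch routine*.

1. Read $c\gets \mathit{Cur}[G]$.
2. For each $q\in G$, read $(s,a)\gets \mathit{Ann}[q]$, and then read $\mathit{Resp}[q,s]$. Try to fill the cell $\mathit{Slot}[G,c,q]$, with $(s,a)$ if the response was missing and with *none* otherwise. Read the slot back. The operations in these slots, ordered by process, form the *batch* $(G,c)$.
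3. Read the cell $\mathit{Result}[G,c]$ until it is filled. The process *holds* the batch from its first read that finds this cell empty until a read finds it filled.
4. Starting from the state stored in $\mathit{Result}[G,c]$, compute the responses of the batch and fill their cells. Then perform $\mathrm{CAS}(\mathit{Cur}[G],c,c+1)$.

### 5.2 Building a Chain

A register $R$ contains a tuple $(e,k,x,\beta,y)$. Here $e$ is the phase, $k\in\{0,\dots,\lambda L\}$ is a counter, and $x$ is a speculative state. The pair $(\beta,y)$ is the latest *link*: a batch name (or *none*), and the state that preceded it. Phase $e$ starts when $R$ becomes $(e,0,z,\mathit{none},z)$, where $z$ is the committed state. Initially $e=1$, and $z$ is the initial state of the object.

Each of the following procedures takes exactly two steps.

```
extend():
    (e,k,x,β,y) ← old ← read(R)
    if k = λL:               dummy step
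    else if k mod λ ≠ 0:     CAS(R, old, (e, k+1, x, β, y))
    else:                    β' ← the batch I hold, or none
                             CAS(R, old, (e, k+1, x·β', β', x))

record():
    (e,k,x,β,y) ← read(R)
    if k = 0:                dummy step
    else:                    fill the cell Log[e, ⌈k/λ⌉] with (β,y)
```

Here $x\cdot\mathit{none}=x$. A successful CAS in extend is a *tick*. Link $j$ is created by tick $(j-1)\lambda+1$. The next $\lambda-1$ ticks serve only to keep it in $R$ long enough to be recorded.

### 5.3 Verifying a Chain

The *verifiers* $V_1,\dots,V_L$ are virtual processes. They synchronize through barriers, each of which uses $L$ fresh cells and computes the conjunction of their votes. In a barrier, $V_j$ waits for cells $2j$ and $2j+1$ (where these exist), fills cell $j$ with the conjunction of their contents and its own vote, and waits for cell 1.

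In phase $e$, verifier $V_j$ does the following.

1. Read $R$ until it shows phase $e$ and counter $\lambda L$.
2. Read $\mathit{Log}[e,j]$, and vote no if it is empty. Otherwise let it be $(\beta,y)$. If $\beta=\mathit{none}$, vote yes. If not, try to fill the cell $\mathit{Claim}[e,\beta]$ with $j$, and vote yes exactly when this cell contains $j$ and $\mathit{Result}[\beta]$ is empty.
3. Pass a barrier. If all votes are yes and $\beta\ne\mathit{none}$, fill $\mathit{Result}[\beta]$ with $y$. Pass a second barrier.

Verifier $V_1$ keeps the committed state $z$, and goes on to close the phase.

4. If all votes were yes, set $z$ to the speculative state read in line 1.
5. (*Slow path.*) If $g$ divides $e$, take the next group $G$ in round-robin order, and read $c\gets\mathit{Cur}[G]$. If $\mathit{Result}[G,c]$ is empty, read the slots of $(G,c)$ one by one, applying their operations to a copy of $z$. If all the slots are filled, fill $\mathit{Result}[G,c]$ with $z$, and replace $z$ by the copy.
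6. Change $R$ by CAS from the value read in line 1 to $(e+1,0,z,\mathit{none},z)$.

The last CAS is one-time, because the pair $(e,k)$ in $R$ only increases. The state of each verifier fits in $O(1)$ words.

Finally, split the processes into $L$ teams of at least $\lfloor n/L\rfloor$ members, one team per verifier. The cycle of a process has twelve steps: one client step, one step of the batch routine, extend, record, advance for its team's verifier, and advance for a verifier chosen in round-robin order.

## 6 Analysis of the Construction

**Proof Strategy.** We first prove correctness in all executions. We then identify timing properties that hold with high probability from any configuration. When they hold, phases are short, and each phase commits a given batch with probability $\Omega(gL/n)$.

### 6.1 Correctness

**Lemma 3.** *An operation belongs to at most one batch. If $\mathit{Cur}[G]=c$ at some moment after a member of $G$ announces an operation, then that operation is answered before $\mathit{Cur}[G]$ reaches $c+2$.*

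*Proof.* The counter passes $c$ only after all responses of batch $(G,c)$ are filled. A process that fills a slot of a later batch reads the counter before it checks the response, so it cannot repeat one of these operations. For the second claim, whoever fills the member's slot in batch $c+1$ reads $\mathit{Ann}$ after the announcement. It includes the operation unless the operation has already been answered. ∎

**Lemma 4.** *The construction is linearizable and wait-free.*

*Proof.* The batches of a chain are *committed*, in link order, when cell 1 of the first barrier is filled with yes. A slow-path batch is committed when its result is filled.

The results of a committed chain are all filled before the slow path or the next phase begins. So the tests of $\mathit{Result}$ reject any batch that was committed earlier. The test of $\mathit{Claim}$ rejects a chain that contains a batch twice. Thus each batch is committed at most once.

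By induction, each phase and each slow path starts from the state produced by all batches committed so far. A filled log cell contains the true link. Hence $\mathit{Result}[\beta]$ is the state preceding $\beta$ in the commit order, and the responses are correct for this order. An operation is announced before its batch is committed, and returns afterwards. With Lemma 3, this proves linearizability.

Now suppose that $p\in G$ takes infinitely many steps. Its calls to extend ensure that every chain is completed, and its round-robin calls keep every verifier moving. So there are infinitely many phases. Process $p$ ensures that all slots of the current batch of $G$ are filled. After that, the next slow path for $G$ commits the batch, unless it is already committed. Process $p$ then ensures that its responses are filled and that $\mathit{Cur}[G]$ advances. By Lemma 3, every operation of $p$ returns. ∎

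### 6.2 Analysis Preliminaries

Fix the uniform scheduler, and any reachable configuration at time 0. Let $K$ be the length of the cycle. A process is *ready* if its next step is the first step of extend. For a large constant $C$, set
$$\varepsilon=C\sqrt{(\ln n)/n},\qquad \sigma=Cn^{-1/4},\qquad\Delta=C\ln n .$$

**Lemma 5.** *There is a constant $\kappa>0$ such that, with probability $1-o(1)$, the following hold throughout the time interval $[1,n]$.*

- **(P1)** *At every moment, at least a $\kappa$ fraction of each group is ready and has taken at least $K$ steps since time 0.*
- **(P2)** *Every interval of length $\varepsilon$ contains a complete call to* extend *and a complete call to* record.
- **(P3)** *Every interval of length $\sigma$ contains a move of every verifier.*
- **(P4)** *Every interval of length $\Delta$ contains $K$ steps of every process.*
- **(P5)** *Any $\lambda$ consecutive ticks span more than $\varepsilon$ time.*

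*Proof.* Fix a time $t\ge1$ and a position in the cycle. Wherever a process is at time $t-1$, some number of steps in $[K,2K)$ brings it to that position. It takes exactly this many steps in $(t-1,t]$ with probability at least $1/(e\,(2K)!)$, independently of the other processes.

For (P1), apply this at each integer $t$, and also require that the process takes no step in $(t,t+1]$. The probability is still a constant. Groups have at least $n^{1/4}$ members, so a Chernoff bound and a union bound give (P1).

For (P2), divide time into intervals of length $\varepsilon/2$. In each, a given process starts at the right position and takes two steps with probability $\Omega(\varepsilon^2)$. No process does so with probability $\exp(-\Omega(n\varepsilon^2))\le n^{-5}$. For (P3), the same argument with three steps and one team gives failure probability $\exp(-\Omega(\sigma^3n/L))\le n^{-5}$, and Lemma 1 supplies the move. For (P4), a Poisson variable of mean $\Delta/2$ is below $K$ with probability at most $n^{-5}$. In each case, we take a union bound over $O(n^2)$ events.

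For (P5), note that after a tick, some process must take two steps to produce the next one. Given the past, this happens within time $n^{-1/2}$ with probability at most $n\cdot(n^{-1/2})^2/2=1/2$. By the Azuma–Hoeffding inequality, at least a quarter of any $\lambda-1$ consecutive gaps exceed $n^{-1/2}$, except with probability $e^{-(\lambda-1)/8}\le n^{-5}$. Their total then exceeds $10n^{-1/2}\ln n>\varepsilon$. Take a union bound over the first $n^3$ ticks. By Markov's inequality, more than $n^3$ steps occur by time $n$ with probability at most $1/n$. ∎

We call an execution *regular* if (P1)–(P5) hold.

**Lemma 6.** *In a regular execution, the following hold during $[1,n]$.*

1. *Any $m$ consecutive phases take time $O(mn^{-1/4}\log n+1)$.*
2. *Every link created in this period is logged by the time its chain is completed.*
3. *Any interval of length $\Delta$ contains the filling of $O(\sqrt{n\log n})$ result cells.*

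*Proof.* By (P2), a chain is completed in time $\lambda L\varepsilon=O(n^{-1/4}\sqrt{\log n})$. By (P3), the votes and barriers take time $O(\sigma\log n)$. The slow path takes time $O(g\sigma)=O(1)$, once every $g$ phases. This gives the first claim.

By (P5), link $j$ stays in $R$ for more than $\varepsilon$ time before tick $j\lambda$. By (P2), it is recorded during that time.

By (P5), each phase lasts more than $L\varepsilon$. It fills at most $L+1$ results. The number in the third claim is thus at most $(\Delta/(L\varepsilon)+2)(L+1)=O(\sqrt{n\log n})$. ∎

The next lemma says that the race for each tick is nearly fair.

**Lemma 7.** *Suppose that $R$ has just changed, that its chain is not complete, and that $r\ge1$ processes are ready. Given the past, every process makes the next tick with probability at most $1/r$, and every ready process does so with probability at least $1/n$.*

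*Proof.* All earlier reads of $R$ are out of date. The winner is therefore the first process to perform both steps of a new call to extend. Process $p$ needs a fixed number $m_p\ge2$ of steps for this, and $m_p=2$ exactly when $p$ is ready. Its finishing time is a sum of $m_p$ unit exponentials, and these times are independent.

Let $p$ be ready, and let $q$ be any other process. Reducing $m_q$ to 2 can only help $q$ and hurt $p$, and it makes their chances equal. So all ready processes have the same winning probability, and it is the largest one. This value lies between $1/n$ and $1/r$. ∎

### 6.3 Latency Bound

**Lemma 8.** *Suppose that a phase starts at a time $t\in[\Delta+1,n/2]$, at which all members of $G$ hold a batch $\beta$ whose result is empty. Given the past, with probability $\Omega(1/(\sqrt n\log n))$, by the end of the phase either $\beta$ is committed or one of (P1)–(P5) has been violated.*

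*Proof.* We may assume that there was no violation up to time $t$. Let $S$ be the set of groups for which a result was filled during $[t-\Delta,t]$. By Lemma 6, $|S|=O(\sqrt{n\log n})$.

Let $G_i$ be the group of the process that creates link $i$. If the race for that tick starts after a violation, let $G_i$ instead be the group of a uniformly random process. By (P1) and Lemma 7, in either case and given the past,
$$\Pr[G_i=G]\ge\frac{\kappa g}n,$$
$$\Pr\big[G_i\in S\cup\{G,G_1,\dots,G_{i-1}\}\big]\le\frac{(|S|+L)\,2g}{\kappa n}=O\Big(\frac{\sqrt{\log n}}{n^{1/4}}\Big)\le\frac1{2L}.$$
Let $E_j$ be the event that $G_j=G$, and that the other groups $G_i$ are distinct and lie outside $S\cup\{G\}$. These events are disjoint. Their union has probability at least
$$L\cdot\frac{\kappa g}n\Big(1-\frac1{2L}\Big)^{L-1}\ge\frac{\kappa gL}{2n}=\Omega\Big(\frac1{\sqrt n\log n}\Big).$$

Suppose that $E_j$ occurs and that there is no violation by the end of the phase. No result is filled between time $t$ and the last vote, so link $j$ carries $\beta$. Consider another link that carries a batch $\beta'$. By (P4), its creator found $\mathit{Result}[\beta']$ empty at some moment in the preceding $\Delta$ time. Its group is not in $S$, so that cell is still empty during the voting.

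The batches of the chain are thus distinct, and their results are empty. By Lemma 6, all links are logged. Every verifier votes yes, and $\beta$ is committed. ∎

**Final argument.** We now prove Theorem 2. Consider the current operation of a process $p\in G$. In a regular execution, it is announced by time $\Delta+1$. Let $c$ be the value of $\mathit{Cur}[G]$ at that time. By Lemma 3, it suffices to finish batches $c$ and $c+1$. For each of them in turn, unless there is a violation:

- Within time $O(g\Delta)$, by (P4), either its result is filled or all members of $G$ hold it.
- In the latter case, by Lemma 8, it is committed within $m=O(\sqrt n\log n)$ further phases, except with probability $1/10$. By Lemma 6, these take time $O(n^{1/4}\log^2n)$.
- Within a further time $O(g\Delta)$, its responses are filled and $\mathit{Cur}[G]$ advances.

The total time, including $O(\Delta)$ for $p$ to read its response, is $O(n^{1/4}\log^2n)<n/2$. The operation returns within this time with probability at least $4/5-o(1)$. The starting configuration was arbitrary, so the argument can be repeated after a failure. The expected time is therefore $O(n^{1/4}\log^2n)$. Together with Lemma 4, this proves Theorem 2. ∎

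### 6.4 Registers of $\sqrt n$ Words

If $R$ has room to record the last batch of every group, then speculation is unnecessary.

**Theorem 3.** *Every small object has a deterministic, linearizable, wait-free implementation from registers of $O(\sqrt n)$ words, with individual latency $O(n)$ and system latency $O(1)$ under the uniform scheduler. It uses $\delta$ only by evaluating it, $O(n)$ times per step at most.*

*Proof.* Again assume that $n$ is large. Use groups of size $\Theta(\sqrt n)$. Within each group, set up the tree and teams of Section 4. Each internal node now simply reads its children cyclically, and keeps a copy of the latest request it has seen from every leaf below it.

The register $R$ holds a tick counter and the object state. For each group, it also holds the number of the group's last applied batch and the state that preceded that batch.

Each group has one more virtual process, its *leader*. The leader reads the top of the group's tree, and publishes the unanswered requests as its next numbered batch. It reads $R$ until that batch has been applied, publishes the responses, and repeats. It retains the latest response of each member, and clients read their responses from it.

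In each cycle, a process takes a client step. It advances its team's node, its leader, and one virtual process in round-robin order. It reads its own leader, and one more leader in round-robin order. Finally it calls extend, which now reads $R$ and attempts one CAS. This CAS increments the tick counter, and applies every batch known to the process whose number exceeds the one recorded for its group.

Each batch is applied at most once, while its operations are pending, and we linearize them there. Suppose that a published batch is never applied in an infinite execution. Every process that takes infinitely many steps eventually knows the batch. Such processes make infinitely many ticks, which is a contradiction. Since all virtual processes keep moving, the algorithm is wait-free.

By Lemma 1 and the proof of Lemma 2, a node whose team has $h$ members moves in expected time $O(h^{-1/(K+2)})$, where $K$ is the constant cycle length. These times decrease geometrically with height, and a request passes a node within $F+1$ of its moves. So a request reaches the top in expected time $O(1)$. It is then answered after $O(1)$ moves of the leader and the application of at most two batches.

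It remains to bound the time to apply a batch that is already published at time 0. The proofs of (P1) and Lemma 7 apply unchanged. While (P1) holds, $\Omega(\sqrt n)$ members of the group are ready and know the batch. Each race that starts after time 1 is therefore won by such a member with probability $\Omega(n^{-1/2})$. Thus $O(\sqrt n)$ ticks suffice, with probability at least $9/10-o(1)$.

While (P1) holds, each interval of length $n^{-1/2}$ also contains a complete call to extend, and hence a tick, with conditional probability $\Omega(1)$. So these ticks occur within time $O(1)$, with probability $1-o(1)$. Repeating after a failure gives expected time $O(1)$. ∎

## 7 The Lower Bound

A *black-box universal construction* is a single algorithm that is linearizable for every small object, and that uses $\delta$ only by evaluating it during local computation. It may be randomized, and it need not satisfy any progress condition. Its shared-memory primitives may be arbitrary, provided that they do not themselves evaluate $\delta$.

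**Theorem 4.** *Let $1\le b\le\sqrt n$, $\;n^2\le M\le2^{w/10}$, and $Q\le2^{w/10}$. Consider a black-box universal construction in which each step evaluates $\delta$ at most $Q$ times, and each shared-memory access returns at most $bw$ bits. There are a small object and a choice of operations for which, under the uniform scheduler, the expected number of operations completed in the first $M$ steps is $O(M\sqrt b/n^{1/4})$.*

When $M$ and $Q$ are polynomial in $n$, a word size of $\Theta(\log n)$ is enough for the theorem to apply.

**The hard object.** States and operations are $w$-bit strings. Operation $a$ changes state $x$ to $H(x,a)$, and returns the new state. We choose the function $H$ uniformly at random. We also choose independent uniform strings $a_1,a_2,\dots$, and an operation invoked in step $t$ is $a_t$. By averaging, it suffices to prove the bound for these random choices.

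We call a pair $(x,a)$ an *entry*, and an evaluation of $H$ a *query*. We may assume that a process queries $(x,0)$ in any step in which it returns $x$.

In this section, time is measured in steps. Let
$$T=\lceil n^{1/4}/\sqrt b\,\rceil,\qquad W=nT .$$
Round $M$ up to a multiple of $W$. After these adjustments, $M,Q\le2^{w/8}$ for $n\ge4$. Let $p(t)$ be the process that takes step $t$, and let $\mathrm{prev}(t)$ be its previous step, or 0 if there is none.

Fix a *window* $I=(u,u+W]$ within the first $M$ steps. Let $N_p$ be the number of steps of $p$ in $I$. We show that $O(n)$ operations complete in $I$, in expectation.

### 7.1 What a Process Can Know

**Lemma 9.** *Except with probability $2^{-w/2}$, the following holds for all $t\le M$. If an entry $f$ is queried during the first $M$ steps, and $H(f)$ is the first argument of a query in step $t$, then $f$ is queried in step $t$ or by step $\mathrm{prev}(t)$.*

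*Proof.* Fix the schedule, the coins, the operations, and $t$. Reveal the values of $H$ as they are needed, in the following order. First run the execution through step $\mathrm{prev}(t)$. Next run the local computation of step $t$, which does not depend on the steps in between. Then run the rest of the execution.

At most $MQ$ values are first revealed in the last stage. Each is uniform, and independent of the at most $Q$ first arguments used in step $t$. So a match has probability at most $MQ^22^{-w}$. Summing over $t$ gives $M^2Q^22^{-w}\le2^{-w/2}$. ∎

Say that $p$ *knows* an index $t\in I$ if $a_t$ is the second argument of a query that $p$ makes during $I$.

**Lemma 10.** *Except with probability $2\cdot2^{-w/2}$, no $a_t$ with $t\in I$ is the second argument of a query made by step $u$, and every process $p$ knows at most $6bN_p$ indices.*

*Proof.* Fix $H$, the schedule, the coins, and $a_1,\dots,a_u$. This fixes all queries through step $u$. The first claim therefore fails with probability at most $WMQ2^{-w}\le2^{-w/2}$.

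For the second claim, let $N_p\ge1$. The queries of $p$ during $I$ are determined by the outcomes of its $N_p$ accesses and by the strings $a_t$ at its own steps. There are at most $2^{(b+1)wN_p}\le2^{2bwN_p}$ possibilities for these.

Each possibility gives a fixed set of at most $MQ$ second arguments. The probability that a fixed such set contains $a_t$ for more than $6bN_p$ indices $t\in I$ is at most
$$(WMQ\,2^{-w})^{6bN_p}\le2^{-3bwN_p}.$$
A union bound over the possibilities and the processes gives $n2^{-w}\le2^{-w/2}$. ∎

### 7.2 How Fast the State Can Travel

A *relay* is a sequence of steps $t_1>\dots>t_r$ in $I$ such that $t_{i+1}\le\mathrm{prev}(t_i)$ for all $i<r$. Its *weight* is $\sum_iN_{p(t_i)}$. Let $Z$ be the maximum weight of a relay. It depends only on the schedule.

**Lemma 11.** $E[Z]=O(T^2\sqrt n)$.

*Proof.* The term of $t_r$ is at most $(\sum_pN_p^2)^{1/2}$, whose expectation is at most $\sqrt{n(T^2+T)}$.

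For $i<r$, let $\ell_i=t_i-\mathrm{prev}(t_i)$. These are the lengths of disjoint subintervals of $I$. Put $\mu=T/\sqrt n$. The terms with $N_{p(t_i)}\le\mu\ell_i$ sum to at most $\mu W=T^2\sqrt n$. For every relay, the remaining terms sum to at most
$$Y=\sum_{s<t\text{ in }I}\mathbf 1[p(s)=p(t)]\cdot N_{p(t)}\cdot\mathbf 1\big[t-s<N_{p(t)}/\mu\big].$$
For a fixed pair $s<t$, we have $p(s)=p(t)$ with probability $1/n$. Given this, $N_{p(t)}$ is distributed as $N=2+\mathrm{Bin}(W-2,1/n)$. Summing over $s$ and $\ell=t-s$ gives
$$E[Y]\le\frac Wn\,E\Big[N\sum_{\ell\ge1}\mathbf 1[\ell<N/\mu]\Big]\le\frac{T\,E[N^2]}\mu=O(T^2\sqrt n).\qquad∎$$

Call an operation *inner* if it is both invoked and completed in $I$.

**Lemma 12.** *If the conclusions of Lemmas 9 and 10 hold, then there are at most $6bZ$ inner operations.*

*Proof.* Assume that there is an inner operation, and consider the execution through step $u+W$. We first find a linearization whose relevant entries were all actually queried.

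Choose a string $z$ that is not the first argument of any query. In particular, $z$ is never returned. Let $H'$ agree with $H$ on the queried entries, and equal $z$ on all other entries. The same execution is possible with $H'$, so it has a linearization for that object. Let $o_1,o_2,\dots$ be its operations and $x_0,x_1,\dots$ its states, and let $f_j$ be the entry used by $o_j$.

Let $o_m$ be the last inner operation in this order. It returned $x_m$, so $x_m\ne z$. An unqueried entry leads to state $z$, and the object never leaves that state. Hence $f_1,\dots,f_m$ were all queried, and $x_j=H(f_j)$ for $j\le m$.

We now trace these queries backwards. Let $s_{m+1}\in I$ be the step in which $o_m$ returns, so that $x_m$ is a first argument in that step. Suppose that $x_j$ is a first argument in step $s_{j+1}$. By Lemma 9, $f_j$ is queried in a step $s_j$ with
$$s_j=s_{j+1}\qquad\text{or}\qquad s_j\le\mathrm{prev}(s_{j+1}).$$
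Then $x_{j-1}$ is a first argument in step $s_j$, and we continue. The distinct values of $s_j$ that lie in $I$ form a relay.

If $o_j$ is inner, then $s_j>u$ by Lemma 10, and $p(s_j)$ knows the index at which $o_j$ was invoked. Different operations have different indices. By Lemma 10 again, each step $t$ of the relay accounts for at most $6bN_{p(t)}$ inner operations. ∎

**Final argument.** At most $n$ operations that complete in $I$ are not inner. At most $W$ operations complete in $I$ in any case. By Lemmas 9–12, the expected number that complete in $I$ is at most
$$n+6b\,E[Z]+3W2^{-w/2}=O(n+bT^2\sqrt n)=O(n),$$
since $bT^2\le4\sqrt n$. There are $M/(nT)$ windows, so the total is $O(M/T)=O(M\sqrt b/n^{1/4})$. This proves Theorem 4. ∎

The constructions of Theorems 2 and 3 are black-box, and their individual latencies are $o(n^2)$. With Section 2.3, we obtain the following.

**Corollary 2.** *Consider black-box universal constructions that make at most $2^{w/10}$ evaluations per step, running for $M$ steps under the uniform scheduler, where $n^2\le M\le2^{w/10}$. Define the cost as $M$ divided by the expected number of completed operations, for the worst small object and inputs. With registers of $O(1)$ words, the optimal cost is $\Omega(n^{1/4})$ and $O(n^{1/4}\log^2n)$. The smallest register size that allows cost $O(1)$ is $\Theta(\sqrt n)$ words.*

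## 8 Discussion

Alistarh, Censor-Hillel and Shavit showed that a stochastic scheduler makes helping unnecessary for progress. Our results show that, under the same scheduler, helping still gives a polynomial gain in speed. They also show that wait-freedom costs little in this model: our wait-free constructions match, up to a polylogarithmic factor, a lower bound that holds for blocking ones.

These are results about the model, and we make no claim of practical efficiency. The constants are large, and the queue and the construction of Section 5 do not reclaim memory. Teams deliberately access the same register, which would be penalized in a model such as that of [7]. The latency bounds also require all processes to stay active, although correctness does not.

Several questions remain. Can the latency adapt to a changing set of active processes? Can the $\log^2n$ factor be removed, and is $n^{1/4}/\sqrt b$ the right bound for intermediate register sizes? Finally, Theorem 1 holds for every stochastic scheduler, while Theorem 2 uses uniformity. We do not know the optimal exponent for small registers when an adversary controls a constant fraction of the steps.
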